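\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage[english]{babel}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\title{A Note on the Optimal Location and Quality\\ of Two Public Facilities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the model of Giovanniello and Tonin (2020), in which two facilities share one unit of quality and serve a uniform population on the unit interval under quadratic transportation costs. We give a short proof of their main theorem, which lists all the social optima when utility is linear in quality. Once the planner also chooses the boundary between the two groups of users, the problem reduces to maximizing one parabola on an interval. When utility depends on the square root of quality, the same argument gives all the social optima for every positive quality valuation.
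\end{abstract}

\section{Introduction}

We consider a planner who must place two facilities, say two schools, on the Hotelling line and divide a fixed amount of quality between them. The population is uniform, everybody values quality in the same way, and transportation costs are quadratic. For utility linear in quality, Giovanniello and Tonin (2020, Theorem 1) determine all the social optima. One facility always receives all the quality, and the other has users only if the quality valuation is below $\frac14$.

We first give a new proof of this theorem. The original proof, which is the only one we know of, substitutes the position of the indifferent individual into the welfare function and obtains a piecewise rational objective. It then excludes some boundary cases through a remark and a lemma, solves the first order conditions in five regimes, and compares the resulting candidates. We leave the boundary between the two groups as a free variable. Welfare is then at most a quadratic function of the size of the larger group, and the social optima are the cases of equality at its maximum. No system of equations has to be solved and no candidates have to be compared.

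We then let utility depend on the square root of quality. With the help of a computer algebra system, Giovanniello and Tonin (2020, Theorem 2) show that the symmetric configuration is the social optimum for valuations below $\frac{1}{4\sqrt2}$. Changing one inequality in our argument proves this by hand. It also shows that their threshold is sharp and gives the optima for all the remaining valuations.

The tools we use are classical. Treating a partition and its representative points as separate variables, and moving each point to the centre of mass of its cell, is the basic idea of least squares quantization (Lloyd, 1982).\footnote{Du et al.\ (1999) survey this idea and its applications.} In spatial economics, Fournier and Schr\"oder (2024, Proposition 4.1) include the market share among the planner's variables in a model with linear transportation costs and a popularity effect. The model considered here builds on Cremer et al.\ (1985), who study the number and location of public facilities.\footnote{For private goods, Neven and Thisse (1989) combine location and quality. A fixed quality gap affects welfare in the same way as a gap in marginal costs. Hotelling duopolies with such a gap are studied by Matsumura and Matsushima (2009) and Meza and Tombak (2009).} Our contribution is to observe that, in this model, fixing the partition also separates the choice of quality from the choice of locations, and that what remains is a parabola.

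Section 2 recalls the model and Section 3 proves the main theorem. Section 4 deals with square root utility, and Section 5 contains some final comments.

\section{Mathematical model}

Individuals are spread uniformly over $[0,1]$. A configuration of facilities is a triple $(a,b,q)$ with $0\le a\le b\le 1$ and $0\le q\le 1$. The first facility has location $a$ and quality $q$, and the second has location $b$ and quality $1-q$. Given the quality valuation $\theta>0$, the two facilities offer the individual at $i$ the utilities
\begin{equation}\label{utility}
u_1(i)=\theta q-(i-a)^2,\qquad u_2(i)=\theta(1-q)-(i-b)^2 .
\end{equation}
Everybody uses one facility and picks a best one, so social welfare is
\begin{equation}\label{welfare}
W(a,b,q)=\int_0^1\max\{u_1(i),u_2(i)\}\,di .
\end{equation}
The social optima are the configurations at which $W$ is largest.

\section{Social optimum}

Suppose that the planner also picks a boundary $t\in[0,1]$ and sends the individuals on its left to the first facility and the others to the second. Total utility is then
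\[
V(a,b,q,t)=\int_0^t u_1(i)\,di+\int_t^1 u_2(i)\,di\;\le\;W(a,b,q).
\]
The difference $u_1-u_2$ is affine in $i$ with slope $2(a-b)\le0$. Hence, for some $t\in[0,1]$, it is nonnegative on $[0,t)$ and nonpositive on $(t,1]$, and this $t$ gives $V=W$. Thus every configuration, including those with $a=b$, satisfies
\begin{equation}\label{boundary}
W(a,b,q)=\max_{t\in[0,1]}V(a,b,q,t).
\end{equation}
It follows that $(a,b,q)$ is a social optimum if and only if, for some $t$, the point $(a,b,q,t)$ maximizes $V$ over all configurations and boundaries.

\begin{theorem}[Giovanniello and Tonin, 2020]\label{main}
With the utilities (\ref{utility}), the social optima are exactly
\begin{itemize}
\item[--] $\left(\frac14+\theta,\frac34+\theta,1\right)$ and $\left(\frac14-\theta,\frac34-\theta,0\right)$, if $0<\theta<\frac14$;
\item[--] $\left(\frac12,b,1\right)$ with $\frac12\le b\le1$ and $\left(a,\frac12,0\right)$ with $0\le a\le\frac12$, if $\theta\ge\frac14$.
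\end{itemize}
\end{theorem}

The intuition is that, once the groups are fixed, each facility should stand in the middle of its group and quality should go where it has more users. If the larger group has size $\frac12+s$, the planner gains $\theta s$ in quality relative to an equal split and loses $s^2/4$ in transportation costs. The best choice is $s=2\theta$, as long as the population is large enough to allow it.

\begin{proof}
The integral of $(i-x)^2$ over an interval of length $\ell$ and midpoint $c$ is $\ell(x-c)^2+\ell^3/12$. Since $t^3+(1-t)^3=1-3t(1-t)$, we get
\begin{equation}\label{identity}
V=\theta\bigl[tq+(1-t)(1-q)\bigr]+\frac{t(1-t)}{4}-\frac1{12}-D,
\end{equation}
where
\[
D=t\Bigl(a-\frac t2\Bigr)^2+(1-t)\Bigl(b-\frac{1+t}{2}\Bigr)^2\ge0 .
\]
The term in square brackets is a weighted average of $t$ and $1-t$, so it is at most $m=\max\{t,1-t\}$. The concave parabola $f(m)=\theta m+\frac14m(1-m)-\frac1{12}$ has its vertex at $\frac12+2\theta$, so its only maximizer on $\left[\frac12,1\right]$ is $m^*=\min\left\{\frac12+2\theta,1\right\}$. Therefore
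\[
V\le f(m)\le f(m^*).
\]
As $m^*>\frac12$, equality holds throughout if and only if
\[
(t,q)\in\{(m^*,1),\,(1-m^*,0)\}\qquad\text{and}\qquad D=0 .
\]
The feasible locations $(a,b)=\left(\frac t2,\frac{1+t}2\right)$ give $D=0$, so the bound is attained and these conditions describe all the maximizers of $V$.

If $\theta<\frac14$, then $(t,q)$ is $\left(\frac12+2\theta,1\right)$ or $\left(\frac12-2\theta,0\right)$. Here $0<t<1$, so $D=0$ means $(a,b)=\left(\frac14+\theta,\frac34+\theta\right)$ or $\left(\frac14-\theta,\frac34-\theta\right)$, respectively. If $\theta\ge\frac14$, then $(t,q)$ is $(1,1)$ or $(0,0)$. Now $D=0$ means $a=\frac12$ or $b=\frac12$, respectively, and the other location is restricted only by $0\le a\le b\le1$. By (\ref{boundary}), these are exactly the social optima.
\end{proof}

\section{The symmetric configuration of facilities}

By Theorem \ref{main}, the symmetric configuration $\left(\frac14,\frac34,\frac12\right)$ is never optimal under linear utility. We now keep the welfare function (\ref{welfare}) and replace (\ref{utility}) by the second specification of Giovanniello and Tonin (2020),
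\begin{equation}\label{root}
u_1(i)=\theta\sqrt q-(i-a)^2,\qquad u_2(i)=\theta\sqrt{1-q}-(i-b)^2 .
\end{equation}
Their Theorem 2 is the case $\theta<\frac1{4\sqrt2}$ of the next result.

\begin{theorem}\label{second}
With the utilities (\ref{root}), the social optima are exactly
\begin{itemize}
\item[--] $\left(\frac14,\frac34,\frac12\right)$, if $0<\theta\le\frac1{4\sqrt2}$;
\item[--] $\left(\frac t2,\frac{1+t}2,\frac{t^2}{16\theta^2}\right)$ with $t=\frac12\left(1\pm\sqrt{32\theta^2-1}\right)$, if $\frac1{4\sqrt2}<\theta<\frac14$;
\item[--] $\left(\frac12,b,1\right)$ with $\frac12\le b\le1$ and $\left(a,\frac12,0\right)$ with $0\le a\le\frac12$, if $\theta\ge\frac14$.
\end{itemize}
\end{theorem}

The difference from the linear case is that groups of nearly equal size should now receive nearly equal qualities. The gain from a small asymmetry is then of second order, like its cost, and it prevails only when quality is valued highly enough.

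\begin{proof}
The slope of $u_1-u_2$ and the transportation costs are unchanged. Hence (\ref{boundary}) still holds, and so does (\ref{identity}) with $t\sqrt q+(1-t)\sqrt{1-q}$ in the square brackets. By the Cauchy--Schwarz inequality, this term is at most
\[
r=\sqrt{t^2+(1-t)^2}=\sqrt{\tfrac12+\tfrac12(2t-1)^2},
\]
with equality if and only if $t\sqrt{1-q}=(1-t)\sqrt q$, that is, $q=t^2/r^2$.

As $t$ varies, $r$ ranges over $[1/\sqrt2,1]$. The concave parabola $g(r)=\theta r+\frac18(1-r^2)-\frac1{12}$ has its vertex at $4\theta$, so its only maximizer on this interval is the point $r^*$ nearest to $4\theta$. Since $t(1-t)=\frac12(1-r^2)$, we get
\[
V\le g(r)\le g(r^*).
\]
Equality holds throughout if and only if $r=r^*$, $q=t^2/r^2$, and $D=0$. These conditions can be met by choosing $t$, then $q$, and then $(a,b)$, so they describe all the maximizers of $V$.

If $\theta\le\frac1{4\sqrt2}$, then $r^*=1/\sqrt2$ and $t=q=\frac12$. If $\frac1{4\sqrt2}<\theta<\frac14$, then $r^*=4\theta$, so that $(2t-1)^2=32\theta^2-1$ and $q=t^2/(16\theta^2)$. In both cases $0<t<1$, and $D=0$ means $(a,b)=\left(\frac t2,\frac{1+t}2\right)$. If $\theta\ge\frac14$, then $r^*=1$ and $(t,q)$ is $(1,1)$ or $(0,0)$. As before, $D=0$ then means $a=\frac12$ or $b=\frac12$, respectively.
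\end{proof}

\section{Conclusion}

Both theorems follow from choosing the groups first and the facilities afterwards. In Theorem \ref{main}, the threshold $\frac14$ is the valuation at which the vertex of a parabola reaches the right end of its interval. In Theorem \ref{second}, the thresholds $\frac1{4\sqrt2}$ and $\frac14$ are the valuations at which the vertex enters and leaves its interval. The two parabolas come from the uniform population, the quadratic costs, and the particular utilities. The separation of quality from location for fixed groups needs only that the two enter utility additively, so it may also be useful with more facilities or other populations.

\end{document}
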